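# Clique inequalities in path-based hub location models with any number of hubs per route

Claude

*Autonomous unpublished manuscript*

**Keywords:** Location; Set packing; Conflict graph; Clique inequalities; Weakly cross-intersecting set pairs

## Abstract

In four-index hub location models a route visits at most two hubs, and a clique of the standard conflict graph involves at most ten origin–destination (OD) pairs. This study extends that result to routes with at most $h$ hubs. Two routes are in conflict if they serve the same OD pair or disagree on whether some node is a hub. Let $\omega_h$ be the largest number of OD pairs in a clique of this conflict graph, over networks of any size. We prove that $\omega_h<\frac{10}{7}(h+1)^2$ for every $h$. We also construct cliques with $\frac54(h+1)^2$ OD pairs for odd $h$, and with $\frac54h^2+2h+1$ for even $h$. For every $h\ge3$, these results improve Tuza's upper bound and Engel's lower bound for the equivalent set-pair problem. The ratio $\omega_h/h^2$ converges, and the range for its limit narrows from $[9/8,\,e^2/4]$ to $[5/4,\,10/7]$.

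## 1. Introduction

A hub location problem asks which nodes of a network should act as transshipment points, and how traffic should be routed through them (see Alumur et al. 2021). Path-based formulations use one variable per route. In the four-index formulation of Campbell (1994), a route visits one or two hubs. This is adequate when the hub network is complete and costs satisfy the triangle inequality. Otherwise, longer routes may be needed.

We consider the following model. Let $V$ be the node set and let $h\ge1$. A *route* $r$ consists of an OD pair $(i,j)$ and a sequence of between one and $h$ distinct hubs. Write $B_r$ for its set of hubs, and put $A_r=\{i,j\}\setminus B_r$. As in the four-index model, an origin or destination that is a hub serves as its own first or last hub. Choosing $r$ therefore implies that no node of $A_r$ is a hub.

Let the binary variable $x_r$ indicate that $r$ is chosen, and let $y_k$ indicate that $k$ is a hub. If $\mathcal R_{ij}$ is the set of routes of $(i,j)$, every feasible solution satisfies

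$$
\begin{aligned}
&\sum_{r\in\mathcal R_{ij}}x_r=1 && i,j\in V, && (1)\\
&x_r\le y_k && \text{for every route } r \text{ and } k\in B_r, && (2)\\
&x_r\le 1-y_k && \text{for every route } r \text{ and } k\in A_r. && (3)
\end{aligned}
$$

Thus $x_r$ and $x_s$ are incompatible if $r$ and $s$ are different routes of one OD pair, if $A_r\cap B_s\neq\emptyset$, or if $A_s\cap B_r\ne\emptyset$. These incompatibilities define the *conflict graph* $G_h$. Each clique $Q$ of $G_h$ gives a valid inequality $\sum_{x_r\in Q}x_r\le1$ (Padberg 1973).

We denote by $\omega_h$ the maximum number of different OD pairs in a clique of $G_h$, taken over all finite sets $V$. Side constraints such as single allocation can create further conflicts. Our inequalities remain valid in their presence, but our upper bound concerns $G_h$ only.

Landete and Peiró (2024, Proposition 3) obtained $\omega_2=10$ and used the corresponding cliques as cutting planes. The number $\omega_h$ has also been studied in extremal set theory, as the maximum size of a *weakly cross-intersecting* system of set pairs of sizes $2$ and $h$. In that language, Király, Nagy, Pálvölgyi, and Visontai (2012) had already proved $\omega_2=10$. For general $h$, the best bounds known to us are

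$$
\binom{h+2+\lfloor h/2\rfloor}{2}\ \le\ \omega_h\ \le\ \frac{(h+2)^{h+2}}{4h^h}. \tag{4}
$$

The upper bound is due to Tuza (1987). The lower bound comes from the interval packings of Engel (1996); see Dong and Mao (2026, Corollary 4.1). The two sides are asymptotic to $1.125\,h^2$ and $(e^2/4)h^2\approx1.847\,h^2$. Király et al. showed that Tuza's bound is optimal for a fractional relaxation of the problem, so that relaxation cannot improve it.

### Our contribution

We improve both sides of (4) for every $h\ge3$. Define

$$
\ell(h)=\begin{cases}\frac54(h+1)^2, & h \text{ odd},\\[2pt] \frac54h^2+2h+1, & h\text{ even}.\end{cases}
$$

**Theorem.** *For every $h\ge1$,*

$$
\ell(h)\ \le\ \omega_h\ <\ \tfrac{10}{7}(h+1)^2 .
$$

*A clique with $\ell(h)$ OD pairs exists whenever $|V|\ge\frac52(h+1)$. Moreover, $\omega_h/(h+1)^2$ converges to its supremum, which lies in $[5/4,\,10/7]$.*

The leading constant is thereby determined within a factor of $8/7$. We do not determine it exactly. At $h=2$ the construction attains the known value ten, while our general upper bound gives only twelve.

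Section 2 presents the new cliques. Section 3 proves the upper bound and compares the results numerically with (4). Section 4 concludes.

## 2. New clique inequalities for routes with several hubs

It is convenient to regard the OD pairs of a clique as the edges of a graph.

**Definition 1.** An *$h$-system* is a finite simple graph $H=(V,E)$, together with a *hub set* $B_f\subseteq V\setminus f$ of size at most $h$ for each $f\in E$, such that

$$
e\cap B_f\ne\emptyset\quad\text{or}\quad f\cap B_e\neq\emptyset\qquad\text{for all distinct } e,f\in E. \tag{5}
$$

Two edges that satisfy (5) are said to *conflict*.

**Lemma 1.** *The maximum number of edges of an $h$-system is $\omega_h$.*

**Proof.** Given a clique, keep one route for each of its OD pairs. Enlarge each $A_r$ to size two with new nodes. Any two retained routes satisfy $A_r\cap B_s\ne\emptyset$ or $A_s\cap B_r\neq\emptyset$. Since each $A_r$ is disjoint from $B_r$, the sets $A_r$ are distinct. They are therefore the edges of an $h$-system.

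Conversely, take an $h$-system and add a new node to any empty hub set. Orienting each edge and ordering its hubs gives a clique with $|E|$ different OD pairs. □

We shall enlarge a system by replacing each node with several copies. The next lemma makes the copies of a single edge conflict with each other.

**Lemma 2.** *For every $k\ge1$, there is a $(k-1)$-system whose graph is $K_{k,k}$.*

**Proof.** Let the two sides be $\{u_i\}$ and $\{v_j\}$, with indices modulo $k$, and put $g=\lfloor (k-1)/2\rfloor$. Give the edge $u_iv_j$ the hubs

$$u_{i+1},\dots,u_{i+g},\qquad v_{j+1},\dots,v_{j+g}.$$

Distinct edges $u_iv_j$ and $u_{i'}v_{j'}$ conflict unless $k$ is even and both $i-i'$ and $j-j'$ lie in $\{0,k/2\}$. This settles odd $k$.

For even $k$, only $k-2$ hubs per edge have been used. The exceptional pairs lie within classes of four edges, and each class is a cycle $z_0z_1z_2z_3$. Add $z_{i+2}$ to the hub set of $z_iz_{i+1}$, with indices modulo 4. Each edge now conflicts with the next two on its cycle, which covers every pair. □

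**Proposition 1.** *For all $h,k\ge1$, we have $\omega_{k(h+1)-1}\ge k^2\omega_h$.*

**Proof.** In an $h$-system, replace each node by $k$ copies and each edge $f$ by the corresponding $K_{k,k}$. Give each copy of $f$ all copies of the nodes of $B_f$, together with its hubs from Lemma 2. This uses at most $kh+k-1$ hubs. Copies of different edges conflict by (5), and copies of the same edge conflict by Lemma 2. □

We apply this construction to a five-cycle. Blow-ups of the five-cycle are well known as the extremal graphs in the problem of Chung, Gyárfás, Tuza, and Trotter (1990). The passage from odd to even $h$ is the standard set-pair recursion that branches on one element.

**Proposition 2.** *For every $h\ge 1$, there is an $h$-system with $\ell(h)$ edges, non-empty hub sets, and at most $\frac52(h+1)$ nodes.*

**Proof.** The edges $\{i,i+1\}$ with hub sets $\{i+2\}$, taken modulo 5, form a $1$-system. For $h=2k-1$, the construction in Proposition 1 turns it into an $h$-system with $5k$ nodes and $5k^2=\ell(h)$ edges.

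For $h=2k$, start from that $(2k-1)$-system and add a new node $z$ to every hub set. Since $5k\ge2h+1$, we can select old nodes $v_0,\dots,v_{2h}$. Add the edges $zv_i$ with hub sets $\{v_{i+1},\dots,v_{i+h}\}$, taking indices modulo $2h+1$. The new edges conflict with each other, and they conflict with the old edges at $z$. The total number of edges is $5k^2+2h+1=\ell(h)$. □

**Corollary 1.** *Let $|V|\ge\frac52(h+1)$, and orient the edges of the system in Proposition 2. For an edge $f$, let $\mathcal S_f$ be the set of routes with OD pair $f$ and hub set $B_f$, visited in any order. Then*

$$\sum_{f\in E}\ \sum_{r\in\mathcal S_f}x_r\le1$$

*is a valid clique inequality with $\ell(h)$ different OD pairs.*

**Proof.** Routes in the same set $\mathcal S_f$ share an OD pair. Routes in different sets conflict by (5). □

### Illustrative example

The value $\ell(h)$ is not always optimal. We have $\ell(4)=29$, but a clique with thirty OD pairs exists.

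**Example 1.** Take ten nodes $u_s,v_s$, with $s\in\mathbb Z_5$. Consider the six edges in Table 1 and all their cyclic shifts. Let $D_{ij}$ be the set of shifts $s$ for which edge $j$, shifted by $s$, meets the hub set of edge $i$.

**Table 1.** A $4$-system with thirty edges. An entry such as 134 denotes $\{1,3,4\}$.

| $i$ | Edge | Hubs | $D_{i1}$ | $D_{i2}$ | $D_{i3}$ | $D_{i4}$ | $D_{i5}$ | $D_{i6}$ |
|---|---|---|---|---|---|---|---|---|
| 1 | $u_0v_0$ | $u_4,v_1,v_3,v_4$ | 134 | 013 | 0134 | 0134 | 04 | 0134 |
| 2 | $u_4v_3$ | $u_2,u_3,v_0,v_1$ | 0123 | 234 | 23 | 0134 | 234 | 0123 |
| 3 | $u_0v_3$ | $u_3,u_4,v_1,v_4$ | 134 | 0134 | 134 | 014 | 034 | 134 |
| 4 | $u_4v_0$ | $u_0,u_2,u_3,v_2$ | 023 | 134 | 0234 | 1234 | 01234 | 24 |
| 5 | $u_0u_4$ | $u_3,v_2,v_3,v_4$ | 234 | 014 | 0134 | 234 | 34 | 01234 |
| 6 | $v_0v_3$ | $u_0,u_3,u_4,v_2$ | 0234 | 014 | 034 | 0124 | 0134 | 24 |

The set $D_{ij}\cup(-D_{ji})$ equals $\mathbb Z_5$ for $i\ne j$, and $\mathbb Z_5\setminus\{0\}$ for $i=j$. Hence (5) holds and $\omega_4\ge30$.

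## 3. An upper bound and some numerical comparisons

Throughout Sections 3.1 and 3.2, we fix an $h$-system $H=(V,E)$ with $E\neq\emptyset$. The proof has three steps:

1. The cost of the hubs is shared among neighboring edges.
2. Node weights are optimized, in the manner of Motzkin and Straus (1965).
3. The optimum is compared with the solutions obtained by deleting the neighborhood of a node.

The third step adapts an idea of Faron and Postle (2019). They bound strong cliques, that is, sets of edges that pairwise meet or are joined by an edge, by reapplying their bound to the edges that avoid a neighborhood. A recent preprint of Lu, Qiao, Ying, and Song (2026) obtains the sharp constant $5/4$ for strong cliques. Those theorems do not apply directly here, because hub sets are arbitrary and a conflict may be one-sided.

### 3.1. An auxiliary optimization problem

**Notation 1.** For $f\in E$ and $z\in V$, define the *cost*

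$$
c_f(z)=\begin{cases}
1/2, & \text{if } z \text{ is adjacent in } H \text{ to exactly one end of } f,\\
2/3, & \text{if } z \text{ is adjacent in } H \text{ to both ends of } f,\\
1, & \text{if } z \text{ is adjacent to neither end and } z\in B_f,\\
0, & \text{otherwise.}
\end{cases}
$$

In particular, $c_f(z)=1/2$ for $z\in f$. We call the values $1/2$ and $2/3$ *fractional*. These costs stay fixed when we pass to subsets of $E$.

**Lemma 3.** *The costs have the following properties.*

*(a) $\sum_{f\in E}\sum_{z\in V}c_f(z)\le(h+1)|E|$.*

*(b) Let $e,f\in E$, possibly equal. Either $c_f$ is fractional at an end of $e$ and $c_e$ is fractional at an end of $f$, or one of $c_e,c_f$ equals $1$ at an end of the other edge.*

**Proof.** (a) The terms with $z\in f$ add up to $|E|$. Group the other terms by the triple $S=f\cup\{z\}$. We compare the cost of $S$ with the number of edges in $S$ that have the third node of $S$ as a hub.

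- If $S$ spans one edge, the two quantities are equal.
- If $S$ spans two edges, its cost is $1$. By (5), at least one of them has the third node as a hub.
- If $S$ spans three edges, its cost is $2$. By (5), at most one of them fails to have the third node as a hub.

These terms therefore add up to at most $\sum_f|B_f|\le h|E|$.

(b) If some end of $e$ is adjacent to some end of $f$, the first alternative holds. This includes the case $e\cap f\ne\emptyset$. Otherwise, (5) gives the second alternative. □

**Notation 2.** For $F\subseteq E$, weights $w\in\mathbb R_{\ge0}^V$ and an edge $f=uv$, put

$$
w_f=w_uw_v,\qquad b_f=\sum_{z\in V}c_f(z)w_z,\qquad M(F,w)=\sum_{f\in F}w_f,\qquad K(F,w)=\sum_{f\in F}w_fb_f .
$$

Consider the problem

$$
(\mathrm P)\qquad \mu=\max_{F,w}\ \Phi(F,w),\qquad\text{where}\quad \Phi=3M-2K=\sum_{f\in F}w_f(3-2b_f).
$$

**Lemma 4.** *Problem* (P) *has an optimal solution $(F,w)$ with $w_f>0$ for every $f\in F$. This solution satisfies*

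$$
M(F,w)=K(F,w)=\mu\ge1,\qquad b_f\le\tfrac32\quad(f\in F). \tag{6}
$$

*Moreover, for all $F'\subseteq E$, $w'\ge0$ and $s>0$,*

$$
sM(F',w')-K(F',w')\le\tfrac{4}{27}\,\mu s^3. \tag{7}
$$

**Proof.** Given any solution, delete the edges with $b_f>3/2$, and then give weight zero to the nodes on no remaining edge. Neither operation decreases $\Phi$. Since $b_{uv}\ge(w_u+w_v)/2$, all weights are now at most $3$. An optimum therefore exists by compactness. A single edge with unit weights on its ends, and zero weights elsewhere, shows that $\mu\ge1$.

Edges with $w_f=0$ can be removed from an optimal solution. Optimality then forces $b_f\le3/2$ on $F$. The function $\Phi(F,\tau w)=3\tau^2M-2\tau^3K$ is maximized at $\tau=1$, so $M=K=\mu$. Finally, (7) is a rearrangement of $\Phi(F',\frac{3}{2s}w')\le\mu$. □

**Notation 3.** From now on, $(F,w)$ is the solution in Lemma 4. Let

$$N(v)=\{u:uv\in F\},\qquad d_v=\sum_{u\in N(v)}w_u .$$

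**Lemma 5.** *Every node $u$ satisfies $d_u\le2$ and $d_u\le1+\mu/2$.*

**Proof.** We may assume that there is an edge $uv\in F$, since otherwise $d_u=0$. Keep $F$ fixed, and let $J$ be the Hessian of $\Phi$ at $w$.

At a node $z$ of positive weight, optimality gives $\partial_zK=\frac32\partial_zM=\frac32d_z$. The polynomials $M$ and $K$ are homogeneous of degrees two and three, so Euler's identity yields

$$
(Jw)_z=3\partial_zM-4\partial_zK=-3d_z,\qquad w^{\mathsf T}Jw=6M-12K=-6\mu .
$$

Direct differentiation gives $J_{zz}=-2d_z$ and

$$
\partial_u\partial_vK=w_u+w_v+\sum_{z\ne u,v}w_z\sum_{\substack{f\in F\\ f\subset\{u,v,z\}}}c_f(z_f),
$$

where $z_f$ is the node of $\{u,v,z\}$ outside $f$. The inner sum is at least $1$ if exactly one of $uz,vz$ belongs to $F$. It equals $2$ if both do. Hence $\partial_u\partial_vK\ge d_u+d_v$, and so $J_{uv}\le3-2d_u-2d_v$.

Let $\mathbf e_u,\mathbf e_v$ be coordinate vectors, and put $\xi=\mathbf e_u-\theta\mathbf e_v-\eta w$ with $\theta\ge0$. This vector is supported on nodes of positive weight, so $w+\varepsilon\xi$ is feasible for small $|\varepsilon|$. Therefore

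$$
0\ge\xi^{\mathsf T}J\xi\ge-2d_u-2\theta^2d_v-2\theta(3-2d_u-2d_v)+6\eta(d_u-\theta d_v)-6\mu\eta^2 .
$$

For $(\theta,\eta)=(2,0)$, the right-hand side is $6d_u-12$. For $(\theta,\eta)=(\frac12,\frac12)$, it is $3d_u-3-\frac32\mu$. □

### 3.2. Bounding the number of OD pairs

**Notation 4.** For $f=uv\in F$, let $2p_f$, $t_f$ and $q_f$ be the total weights of the nodes at which $c_f$ equals $1/2$, $2/3$ and $1$, respectively. Let $\rho_f$ be the total weight of the nodes at which $c_f$ is positive, and put $\delta_f=(d_u+d_v)/2$. Since $F\subseteq E$,

$$
b_f=p_f+\tfrac23t_f+q_f,\qquad \rho_f=2p_f+t_f+q_f,\qquad \delta_f\le p_f+t_f. \tag{8}
$$

Fix $\gamma=0.53$, and define

$$
\begin{aligned}
\Gamma_f={}&\rho_f\left(\tfrac32-b_f\right)+(1-\gamma)q_f-\left(\gamma-\tfrac12\right)(2d_ud_v-t_f\delta_f)\\
&-\mu\left[1-\tfrac43\gamma^2\delta_f+\tfrac4{27}\gamma^3(d_u^2+d_v^2)-\tfrac{1-\gamma}{2}\,q_f\right].
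\end{aligned} \tag{9}
$$

**Lemma 6.** $\sum_{f\in F}w_f\Gamma_f\ge0$.

**Proof.** *Deleting a neighborhood.* For a node $v$, let $F_v=\{f\in F:c_f(v)=0\}$. Obtain $w'$ from $w$ by giving weight zero to $N(v)$. No edge of $F_v$ has an end in $N(v)$, so these edges keep their weights.

Apply (7) to $(F_v,w')$ with $s=\frac32-\gamma d_v$, which is positive by Lemma 5. This gives

$$
\sum_{f\in F_v}w_f\Big[\tfrac32-b_f+\sum_{u\in N(v)}w_u\big(c_f(u)-\gamma\big)\Big]\le\mu\Big[\tfrac12-\gamma d_v+\tfrac23\gamma^2d_v^2-\tfrac4{27}\gamma^3d_v^3\Big].
$$

Put $\pi_f(v,u)=c_f(u)$ if $c_f(v)=0$, and $\pi_f(v,u)=\gamma$ otherwise. By (6), we have $\sum_{f\in F}w_f=\mu$ and $\sum_{f\in F}w_f(\frac32-b_f)=\mu/2$. The last inequality can thus be written as

$$
\sum_{f\in F}w_f\sum_{u\in N(v)}w_u\pi_f(v,u)\le\sum_{f\in F\setminus F_v}w_f\left(\tfrac32-b_f\right)+\mu\left(\tfrac23\gamma^2d_v^2-\tfrac4{27}\gamma^3d_v^3\right).
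$$

Multiply by $w_v$ and sum over $v$, noting that $w_vd_v$ is the total weight of the edges of $F$ at $v$. For $e=uv$, write $P(e,f)=\pi_f(v,u)+\pi_f(u,v)$. We obtain

$$
\sum_{e,f\in F}w_ew_fP(e,f)\le\sum_{f=uv\in F}w_f\Big[\rho_f\left(\tfrac32-b_f\right)+\tfrac43\mu\gamma^2\delta_f-\tfrac4{27}\mu\gamma^3(d_u^2+d_v^2)\Big]. \tag{10}
$$

All double sums are over ordered pairs, including those with $e=f$.

*Using the conflicts.* Let $\alpha(e,f)$ be the number of ends of $e$ at which $c_f$ is fractional. Let $\beta(e,f)$ be the number at which $c_f$ equals $1$. Define

$$T(e,f)=P(e,f)-\left(\gamma-\tfrac12\right)\alpha(e,f)+(1-\gamma)\beta(e,f).$$

The possible cases are as follows.

| $(\alpha,\beta)$ | $(0,0)$ | $(1,0)$ | $(2,0)$ | $(1,1)$ | $(0,1)$ | $(0,2)$ |
|---|---|---|---|---|---|---|
| $P$ | $0$ | $\ge\frac12+\gamma$ | $2\gamma$ | $2\gamma$ | $1+\gamma$ | $2\gamma$ |
| $T$ | $0$ | $\ge1$ | $1$ | $\frac32$ | $2$ | $2$ |

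Since adjacency is symmetric, $\alpha(e,f)$ and $\alpha(f,e)$ are both positive or both zero. In the first case, both values of $T$ are at least $1$. In the second, Lemma 3(b) shows that one of them is $2$. Hence $T(e,f)+T(f,e)\ge2$ always, and

$$
\sum_{e,f\in F}w_ew_fT(e,f)\ge\mu^2=\sum_{f\in F}w_f\,\mu. \tag{11}
$$

*Estimating the two corrections.* By Lemma 5,

$$
\sum_{e,f\in F}w_ew_f\beta(e,f)=\sum_{f\in F}w_f\sum_{z:\,c_f(z)=1}w_zd_z\le\left(1+\tfrac\mu2\right)\sum_{f\in F}w_fq_f. \tag{12}
$$

For $f=uv$, the cost $c_f$ is fractional throughout $N(u)\cup N(v)$. Thus

$$
\sum_{e,f\in F}w_ew_f\alpha(e,f)\ge\sum_{f=uv\in F}w_f\Big[\sum_{z\in N(u)}w_zd_z+\sum_{z\in N(v)}w_zd_z-\sum_{z\in N(u)\cap N(v)}w_zd_z\Big].
$$

The first two inner sums together contribute

$$\sum_uw_ud_u\sum_{z\in N(u)}w_zd_z=2\sum_{f=uv\in F}w_fd_ud_v.$$

The subtracted quantity is the sum of $w_uw_vw_z(d_u+d_v+d_z)$ over the triangles $uvz$ of $F$. In such a triangle, $d_u+d_v+d_z$ is the sum of $\delta_f$ over its three edges. The subtracted quantity is therefore at most $\sum_fw_f\delta_ft_f$. It follows that

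$$
\sum_{e,f\in F}w_ew_f\alpha(e,f)\ge\sum_{f=uv\in F}w_f(2d_ud_v-t_f\delta_f). \tag{13}
$$

Substituting (10), (12) and (13) into (11) proves the lemma. □

**Proposition 3.** *Every $h$-system has fewer than $\frac{10}{7}(h+1)^2$ edges.*

**Proof.** Apply (7) with $F'=E$, unit weights and $s=\frac32(h+1)$. Together with Lemma 3(a), this gives $|E|\le\mu(h+1)^2$. It suffices to show that $\mu<10/7$.

Suppose that $\mu\ge10/7$. We claim that

$$
\Gamma_f+0.35\,(b_f-1)<0\qquad\text{for every } f\in F. \tag{14}
$$

Since $\sum_fw_f(b_f-1)=0$ by (6), this claim contradicts Lemma 6.

Fix $f=uv$ and omit the subscript $f$. By (6) and (8), the square bracket in (9) is at least

$$1-\tfrac38(p+t+q)\ge1-\tfrac9{16}b>0.$$

Replacing $\mu$ by $10/7$ can therefore only increase $\Gamma$. For this value of $\mu$,

$$
\tfrac43\mu\gamma^2<0.5351,\qquad \tfrac4{27}\mu\gamma^3>0.0315,\qquad (1-\gamma)\left(1+\tfrac\mu2\right)<0.806 .
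$$

We also have the identity

$$0.06\,d_ud_v+0.0315(d_u^2+d_v^2)=0.123\,\delta^2+0.00075(d_u-d_v)^2.$$

Consequently,

$$
\Gamma\le\rho\left(\tfrac32-b\right)+0.806\,q-\tfrac{10}7+(0.5351+0.03\,t)\,\delta-0.123\,\delta^2 .
$$

From $b\le\frac32$ we get $t\le\frac94$ and $p+t\le\frac32+\frac t3$. On the interval $0\le\delta\le p+t$, the derivative of the right-hand side with respect to $\delta$ is then at least $0.1661-0.052\,t>0$. We may thus replace $\delta$ by $p+t$. Expanding by (8), and rounding coefficients so that the bound can only increase, gives

$$
\Gamma+0.35(b-1)\le L-S-\left(\tfrac{10}7+0.35\right), \tag{15}
$$

where

$$
\begin{aligned}
L&=3.886\,p+2.269\,t+2.656\,q,\\
S&=2.123\,p^2+0.759\,t^2+q^2+2.549\,pt+3\,pq+1.666\,tq .
\end{aligned}
$$

Exact multiplication shows that

$$
\begin{aligned}
7.114\,S-L^2={}&0.002026\,p^2+0.251165\,t^2+0.059664\,q^2\\
&+0.498918\,pt+0.699568\,pq-0.201004\,tq .
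\end{aligned}
$$

As $p,t,q\ge0$, this is at least $(0.5\,t-0.21\,q)^2\ge0$. Hence

$$
L-S\le L-\frac{L^2}{7.114}\le\frac{7.114}{4}=1.7785<\tfrac{10}7+0.35 .
$$

Together with (15), this proves (14). □

**Corollary 2.** *The limit $\lambda=\lim_{h\to\infty}\omega_h/(h+1)^2$ exists. It equals $\sup_{h\ge1}\omega_h/(h+1)^2$ and satisfies $5/4\le\lambda\le10/7$.*

**Proof.** Fix $g\ge1$. For $h\ge g$, let $k=\lfloor(h+1)/(g+1)\rfloor$. Since $\omega_h$ is non-decreasing in $h$, Proposition 1 gives $\omega_h\ge k^2\omega_g$. Thus

$$\liminf_{h\to\infty}\frac{\omega_h}{(h+1)^2}\ge\frac{\omega_g}{(g+1)^2}.$$

This holds for every $g$, so the sequence converges to its supremum. The bounds follow from Lemma 1 and Propositions 2 and 3. □

Lemma 1, Proposition 3 and Corollaries 1 and 2 together prove the Theorem.

### 3.3. Some numerical comparisons

Table 2 evaluates the general bounds (4) and the new bounds for small $h$. The new lower bound for $h=4$ comes from Example 1.

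**Table 2.** Bounds on $\omega_h$.

| $h$ | 3 | 4 | 5 | 6 | 7 | 8 | Coefficient of $h^2$ |
|---|---|---|---|---|---|---|---|
| Lower bound in (4) | 15 | 28 | 36 | 55 | 66 | 91 | $1.125$ |
| New lower bound | 20 | 30 | 45 | 58 | 80 | 97 | $1.25$ |
| New upper bound | 22 | 35 | 51 | 69 | 91 | 115 | $\approx1.429$ |
| Upper bound in (4) | 28 | 45 | 65 | 89 | 117 | 149 | $\approx1.847$ |

In particular, allowing a third hub on each route raises the maximum number of OD pairs in a clique from ten to a value between twenty and twenty-two.

## 4. Conclusions

We have extended the ten-pair bound for four-index models to routes with at most $h$ hubs. For the conflict graph given by (1)–(3), the maximum number of OD pairs in a clique, over networks of any size, is $(\lambda+o(1))h^2$ with $5/4\le\lambda\le10/7$. The upper bound holds for every $h$ and every network, and the lower bound comes with explicit valid inequalities. Their performance as cutting planes has not been tested here.

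We conjecture that $\lambda=5/4$. By Corollary 2, this would make the five-cycle inequalities optimal in their number of OD pairs for every odd $h$.
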